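# Sharp Tensor Train Ranks for Optimal Experimental Design using Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koval, Herzog and Scheichl compute Bayesian optimal experimental designs from a tensor train approximation to the square root of the joint density of design, data and parameters. We ask what it costs, in rank, to carry the design as a variable, and whether the positive square root is the cheapest one. For every analytic forward map, prior density and ordering of the variables, we determine the order of each rank of the positive root as the noise level $\sigma$ tends to zero. In nondegenerate models with $N_e$ design variables and $N_d$ observations, the rank separating the parameters from the other variables has order $\sigma^{-N_e-N_d}$, although the information gain accounts only for $\sigma^{-N_d}$. If each experiment has fewer design variables than observations, no other square root or sum of squares achieves a smaller order. If it has one of each, signs taken from a Besicovitch set do better, and the optimal order for $N$ experiments is $\sigma^{-2N}|\log\sigma|^{-N}$. In contrast, an accurately preconditioned tempering step has bounded ranks.

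## 1 Introduction

Bayesian optimal experimental design selects the conditions $e$ of an experiment so that the data $d$ say as much as possible about unknown parameters $m$. A standard criterion is the expected information gain (EIG), the mutual information between $d$ and $m$ under the design $e$. For nonlinear models it has no closed form, and an optimizer needs its value at many designs.

Koval, Herzog and Scheichl [1] treat all designs at once. Building on [2, 3], they regard the design as random and approximate the square root of the joint density of $(e,d,m)$ by a functional tensor train (FTT). The associated Knothe–Rosenblatt (KR) map then supplies the required conditional densities. The number of model evaluations grows with the square of the ranks. They observe that the joint density is complicated even for a linear model with one movable sensor, use a composition of tempered layers for this reason, and leave rank bounds open.

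In this article we ask *how much rank the design variable costs*. Because the tensor train is squared before use, the question has two parts. One concerns the positive square root, which the algorithm approximates. The other concerns the best of all square roots.

Earlier results answer neither part. The upper bounds of [4] are for Gaussian densities, and those of [5] are worst-case bounds for smoothness classes. The least rank of a sum-of-squares representation is known as the positive semidefinite rank [6, 7]. It is at least the exponential of the mutual information [6, Fact 6], which here is the EIG averaged over designs. We show that this bound typically falls short by a power of the noise level.

**Our approach.** A Fourier transform in the data variables preserves all ranks. It turns the square root of the joint density into a fixed amplitude times $\exp(-\mathrm i\,\tau\cdot F(e,m)/\sigma)$, where $F$ is the forward map. We analyze this function with classical estimates for oscillatory integrals [8, 9]; related separability bounds for the Helmholtz Green's function appear in [10]. Our lower bounds for other square roots are robust versions of two inequalities for exact positive semidefinite rank [6, Fact 4 and Theorem 19], the second combined with Córdoba's overlap argument [11]. The construction of signs uses Keich's small Besicovitch sets [12]. It has an exact analogue over finite rings in the work of Dhar and Dvir [13], who obtain low-rank matrices supported on point–hyperplane incidences from Kakeya sets.

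**Contributions.** All results hold at any fixed tolerance as $\sigma\to0$.

1. Each FTT rank of the positive square root has order $\sigma^{-\kappa}$, where $\kappa$ is the rank of an off-diagonal block of the Hessian of $\tau\cdot F$ (Theorem 3.3). Linearizing $F$ predicts an exponent $\iota$ that can be strictly smaller.
2. Every squared or sum-of-squares surrogate needs rank at least of order $\sigma^{-(\kappa+\iota)/2}$ (Theorem 4.3).
3. For nondegenerate experiments with no more design variables than observations, we find the optimal exponent over all such surrogates across the cut $(e,d)\,|\,m$. We find the exact order when there are fewer design variables than observations, and when there is one of each. In the last case the positive root is not optimal (Theorem 4.8).
4. The pullback densities in a tempered composition converge as $\sigma\to0$ if the preceding layers are accurate. Their ranks and basis sizes then stay bounded (Theorem 5.2).

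**Limitations and outlook.** We do not track how constants depend on the tolerance or the model. The lower bounds concern a single layer, and Theorem 5.2 does not control the accumulation of errors over many layers. With more design variables than observations, the optimal exponent over all square roots remains open; Remark 4.9 relates it to the Kakeya problem.

**Outline.** Section 2 fixes the setting. Sections 3 and 4 treat the positive root and general surrogates, and Section 5 treats tempering. Section 6 applies the results to an example from [1] and to the ordering of the variables.

## 2 Background

### 2.1 The joint density

Let $\mathcal E\subseteq\mathbb R^{N_e}$ and $\mathcal M\subseteq\mathbb R^{N_m}$ be open boxes, possibly unbounded, and let $F\colon\mathcal E\times\mathcal M\to\mathbb R^{N_d}$ be real-analytic. The data are $d=F(e,m)+\sigma\eta$ with $\eta\sim\mathcal N(0,I)$. The design density $\pi_e$ and the prior $\pi_m$ are arbitrary probability densities. Write $\theta=(e,m)$ and $p=\pi_e\pi_m$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. The joint density of the $n=N_e+N_d+N_m$ variables $x=(e,d,m)$ and its positive root are

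$$
\pi_\sigma(x)=p(\theta)\,\varphi_\sigma(d-F(\theta)),\qquad g_\sigma=\sqrt{\pi_\sigma}.
$$

Suppose that $F(e,m)$, with $m\sim\pi_m$, has finite covariance and finite differential entropy. Then the entropy of $d$ given $e$ stays bounded as $\sigma\to0$, so the EIG is $N_d|\log\sigma|+O(1)$. We use this fact only for comparison.

### 2.2 Ranks across a cut

A *cut* $A\,|\,B$ is a partition of the $n$ variables into two groups. A function $K(x_A,x_B)\in L^2$ is the kernel of an operator. We use its rank and its Schatten norms $\|K\|_{S_q}$. Thus $S_1$ is the trace norm, $S_2$ the $L^2$ norm and $S_\infty$ the operator norm.

Fix $\varepsilon\in(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds for all small $\sigma$, with constants depending on $\varepsilon$ and the model.

**Definition 2.1.** The number $r_A^+(\sigma)$ is the least rank across $A\,|\,B$ of a function $\widehat g$ with $\|g_\sigma-\widehat g\|_{L^2}\le\varepsilon$.

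The $j$-th rank of an FTT bounds its rank across the cut after the $j$-th variable. Conversely, approximations with error $\varepsilon/\sqrt{n-1}$ across these $n-1$ cuts yield an FTT with the same ranks and error at most $\varepsilon$ [4, Theorem 2.7]. It therefore suffices to study one cut at a time.

**Definition 2.2.** A *surrogate of rank $r$* is a probability density

$$
\widehat\pi(x)=|G_A(x_A)\,G_B(x_B)|^2 .
$$

Here $G_A$ and $G_B$ are measurable complex matrix functions with $r$ columns and $r$ rows, respectively, and $|\cdot|$ is the Frobenius norm. The number $r_A(\sigma)$ is the least rank of a surrogate within Hellinger distance $\varepsilon$ of $\pi_\sigma$, that is, with

$$
\int\sqrt{\widehat\pi}\;g_\sigma\ge1-\varepsilon^2. \tag{1}
$$

This class contains squares of real and complex FTTs. It also contains the defensive surrogates of [1], which add a multiple of a product density and raise the rank by at most one.

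Suppose that a real function $G$ with $|G|=g_\sigma$ is within $\varepsilon$ of a function of rank $r$. Its truncated singular value decomposition $\widehat g$ is real, and

$$
\int g_\sigma|\widehat g|\big/\|\widehat g\|_{L^2}\ge\|\widehat g\|_{L^2}\ge\sqrt{1-\varepsilon^2}.
$$

Hence $r_A\le r$. In particular, $r_A\le r_A^+$. All our upper bounds arise in this way, so they are attained by squares of real functions.

## 3 Ranks of the positive square root

We first rewrite $g_\sigma$ as an oscillatory function and then estimate its singular values.

### 3.1 Reduction to an oscillatory kernel

Define

$$
(\mathcal Uf)(\theta,\tau)=(2\pi\sigma)^{-N_d/2}\int f(\theta,d)\exp(-\mathrm i\,\tau\cdot d/\sigma)\,\mathrm dd .
$$

This is a product of unitary maps, each acting on one variable. If $\tau_i$ takes the place of $d_i$ in a cut, then $\mathcal U$ preserves all singular values. A Gaussian integral gives

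$$
\mathcal Ug_\sigma=a\exp(-\mathrm i\,\tau\cdot F(\theta)/\sigma),\qquad a=(2/\pi)^{N_d/4}\sqrt{p(\theta)}\,\exp(-|\tau|^2). \tag{2}
$$

The amplitude $a$ has unit norm and does not depend on $\sigma$.

Split $\theta=(\theta_A,\theta_B)$ and $F=(F_A,F_B)$ according to the cut. The mixed Hessian of $\tau\cdot F$ is

$$
H_A(\theta,\tau)=
\begin{pmatrix}
\sum_i\tau_i\,\partial_{\theta_A}\partial_{\theta_B}F_i & (\partial_{\theta_A}F_B)^{\mathsf T}\\
\partial_{\theta_B}F_A & 0
\end{pmatrix}.
$$

Set

$$
\kappa_A=\max_{\theta,\tau}\operatorname{rank}H_A(\theta,\tau),\qquad \iota_A=\max_\theta\operatorname{rank}H_A(\theta,0).
$$

An analytic matrix function on a connected domain has maximal rank on an open set of full measure. Let $\Omega$ be this set for $H_A$.

### 3.2 Singular value estimates

In the next two lemmas, $\Phi(x,y)$ is any smooth real function on an open set $\Omega$ on which $\Phi_{xy}$ has constant rank $\kappa$, and $\lambda\to\infty$.

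**Lemma 3.1.** *If $a\in C_c^\infty(\Omega)$, then $\|a\exp(\mathrm i\lambda\Phi)\|_{S_\infty}\le C\lambda^{-\kappa/2}$.*

*Proof.* For $x,y\in\mathbb R^\kappa$ this is Hörmander's theorem [8], whose constant is locally uniform under smooth dependence on parameters. In general, use a partition of unity to assume that one $\kappa\times\kappa$ minor is nonzero on the support of $a$. Apply the theorem with the remaining variables frozen. These range over a bounded set, so Minkowski's and the Cauchy–Schwarz inequalities give the claim. ∎

**Lemma 3.2.** *Let $a\in L^2(\Omega)$ and $\delta>0$. For large $\lambda$ there are kernels $K_\lambda$ with*

$$
\|a\exp(\mathrm i\lambda\Phi)-K_\lambda\|_{L^2}\le\delta,\qquad \|K_\lambda\|_{S_1}\le C_{a,\delta}\,\lambda^{\kappa/2}.
$$

*Proof.* The amplitudes for which this holds for every $\delta$ form a closed subspace of $L^2(\Omega)$. This subspace is stable under multiplication by indicators of boxes, which increases neither norm. It therefore suffices to find, around each $(x_0,y_0)\in\Omega$, a box $D$ and a continuous nowhere vanishing function $c$ on $\overline D$ such that $c\mathbf 1_D$ lies in the subspace.

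If $\kappa=0$, then $\exp(\mathrm i\lambda\Phi)$ has rank one on a small box. Otherwise, write $x=(x',x'')$ and $y=(y',y'')$, where the $\kappa\times\kappa$ block $\Phi_{x'y'}$ is invertible at $(x_0,y_0)$. We work near this point.

Put $S(x,z)=\Phi(x,z,y_0'')$. The implicit function theorem gives $z^*(x,y)$ near $y_0'$ with

$$
S_{x'}(x,z^*)=\Phi_{x'}(x,y),\qquad z^*(x,y_0)=y_0'.
$$

In the local coordinates $(x,\Phi_{x'},y'')$, the function $\Phi_{x''}$ is independent of $y''$, because $y\mapsto\Phi_x$ has rank $\kappa$. Hence $S_x(x,z^*)=\Phi_x(x,y)$ in all components.

Now set

$$
w^*=S_z(x,z^*),\qquad V=\Phi-S(x,z^*)+w^*\cdot z^*.
$$

For fixed $y$, the preceding identity gives $\mathrm dV=z^*\cdot\mathrm dw^*$. At $y=y_0$ the matrix $\partial_{x'}w^*=\Phi_{y'x'}$ is invertible, so $(w^*,x'',y)$ are local coordinates. It follows that $V=\psi(w^*,y)$ for a smooth $\psi$ with $\psi_w(w^*,y)=z^*$. In particular, $\psi_{ww}(\cdot,y_0)=0$.

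As a function of $(z,w)$, the phase $S(x,z)-z\cdot w+\psi(w,y)$ thus has the critical point $(z^*,w^*)$ and the critical value $\Phi(x,y)$. Its Hessian at the base point is $\begin{pmatrix}S_{zz}&-I\\-I&0\end{pmatrix}$, which is invertible. Take smooth cutoffs $\chi_1,\chi_2$ of small support, equal to one near the base values of $z^*,w^*$. Stationary phase with parameters [9, Theorem 7.7.6] gives, uniformly on a small box $D$,

$$
K_\lambda:=\lambda^\kappa\iint\exp\bigl(\mathrm i\lambda[S(x,z)-z\cdot w+\psi(w,y)]\bigr)\chi_1(z)\chi_2(w)\,\mathrm dz\,\mathrm dw
=c\exp(\mathrm i\lambda\Phi)+O(\lambda^{-1}),
$$

with $c$ continuous and nonzero.

On $D$, the double integral is the kernel of a product of three operators. The outer two have bounded Hilbert–Schmidt norms. The middle one has kernel $\exp(-\mathrm i\lambda z\cdot w)$ and operator norm $(2\pi/\lambda)^{\kappa/2}$. Thus $\|\mathbf 1_DK_\lambda\|_{S_1}\le C\lambda^{\kappa/2}$. ∎

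These two estimates determine the ranks.

**Theorem 3.3.** *For every cut and every $\varepsilon\in(0,1)$,*

$$
r_A^+(\sigma)\asymp\sigma^{-\kappa_A}.
$$

*Proof.* Use (2) with $\Phi=-\tau\cdot F$ and $\lambda=1/\sigma$. Suppose that $\mathcal Ug_\sigma$ is within $\varepsilon$ of a kernel of rank $r$. The orthogonal projection $\Pi$ onto its range satisfies $\|\Pi\,\mathcal Ug_\sigma\|_{S_2}\ge\sqrt{1-\varepsilon^2}$. Approximate $a$ to within half of this value by a fixed function in $C_c^\infty(\Omega)$. Lemma 3.1 then gives

$$
\tfrac12\sqrt{1-\varepsilon^2}\le C\sqrt r\,\sigma^{\kappa_A/2}.
$$

For the upper bound, take $K_\lambda$ from Lemma 3.2 with $\delta=\varepsilon/2$. Its singular values satisfy $\sum_{j>r}s_j^2\le\|K_\lambda\|_{S_1}^2/r$. This is at most $\varepsilon^2/4$ for some $r\lesssim\sigma^{-\kappa_A}$. ∎

**Remark 3.4 (Linearization and preconditioning).** Replacing $F$ by its linearization at a generic point changes the exponent to $\iota_A$. The excess $\kappa_A-\iota_A$ comes from second derivatives. It cannot be removed by changing variables separately in $x_A$ and $x_B$, since such changes act unitarily on square roots of densities. In particular, the block-diagonal preconditioner of [1, Section 5.3] leaves the ranks across $(e,d)\,|\,m$ unchanged.

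## 4 Ranks of general surrogates

Section 4.1 gives a lower bound for every cut. Sections 4.2 and 4.3 sharpen it for the cut $(e,d)\,|\,m$.

### 4.1 A lower bound for every cut

**Lemma 4.1.** *A surrogate of rank $r$ can be written as $\widehat\pi=\operatorname{tr}(U(x_A)V(x_B))$ with positive semidefinite $U,V$ satisfying $\int\operatorname{tr}U=1$ and $\int\operatorname{tr}V\le r$.*

*Proof.* The matrix kernel $G=G_AG_B$ defines an operator between vector-valued $L^2$ spaces, with rank at most $r$ and $\|G\|_{S_2}=1$. Its singular value decomposition gives $G=u(x_A)v(x_B)^*$, where $v$ has at most $r$ columns, orthonormal in $L^2$. Take $U=u^*u$ and $V=v^*v$. ∎

Let $c_A$ be the number of components of $F_A$ minus the maximal rank of $\partial_{\theta_B}F_A$, and define $c_B$ symmetrically. Then $c_A+c_B=N_d-\iota_A$.

**Lemma 4.2.** *Let $\mathcal K\subset\mathcal E\times\mathcal M$ be a compact set on which $p$ is bounded and both of these ranks are maximal. The marginals of $\mathbf 1_{\mathcal K}(\theta)\pi_\sigma$ on $x_A$ and $x_B$ are bounded by $C_0\sigma^{-c_A}$ and $C_0\sigma^{-c_B}$.*

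*Proof.* Near each point of $\mathcal K$, we can omit $c_A$ components of $F_A$ so that the remaining part $F'$ makes $\theta\mapsto(\theta_A,F'(\theta))$ a submersion. On a small neighborhood, it maps a bounded density to a bounded density. Adding noise to $F'$ preserves the bound. Given $\theta$ and that noise, the omitted data have density at most $(2\pi\sigma^2)^{-c_A/2}$. Sum over a finite cover of $\mathcal K$, and argue in the same way for $B$. ∎

**Theorem 4.3.** *For every cut and every $\varepsilon\in(0,1)$,*

$$
\sigma^{-(\kappa_A+\iota_A)/2}\lesssim r_A(\sigma)\lesssim\sigma^{-\kappa_A}.
$$

*In particular, $r_A\lesssim\sigma^{-\iota_A}$ if and only if $\kappa_A=\iota_A$.*

*Proof.* Only the lower bound remains. We pair a surrogate $\widehat\pi$ of rank $r$ satisfying (1) with a test function of small operator norm.

Put $\alpha=1-\varepsilon^2$ and $\delta=\alpha^2/16$. Choose $\mathcal K$ as in Lemma 4.2 with $\int_{\mathcal K}p\ge1-\delta$. By Fubini's theorem, we may require that $(\theta,\tau)\in\Omega$ for almost all $\tau$ whenever $\theta\in\mathcal K$. Choose $R$ with $\mathbb P(|\eta|>R)\le\delta$, where $\eta=(d-F(\theta))/\sigma$.

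*Step 1: the trace norm.* With $U,V$ from Lemma 4.1, let

$$
X_A=\{\operatorname{tr}U\le C_0\sigma^{-c_A}/\delta\},\qquad X_B=\{\operatorname{tr}V\le C_0\,r\,\sigma^{-c_B}/\delta\},\qquad X=X_A\times X_B.
$$

Expand $\operatorname{tr}(UV)$ in matrix entries. The Cauchy–Schwarz inequality and the bounds $|U|\le\operatorname{tr}U$, $|V|\le\operatorname{tr}V$ give

$$
\|\mathbf 1_X\widehat\pi\|_{S_1}\le\Bigl(\int_{X_A}(\operatorname{tr}U)^2\int_{X_B}(\operatorname{tr}V)^2\Bigr)^{1/2}\le\frac{C_0}{\delta}\,r\,\sigma^{-(N_d-\iota_A)/2}. \tag{3}
$$

By Markov's inequality and Lemma 4.2, the set $E=X\cap\{\theta\in\mathcal K,\ |\eta|\le R\}$ has $\pi_\sigma(E^c)\le4\delta$. Splitting the integral in (1) gives $\alpha\le\widehat\pi(E)^{1/2}+(4\delta)^{1/2}$. Hence $\widehat\pi(E)\ge\alpha^2/4$.

*Step 2: the test function.* Put $c_1=\exp(-R^2/2)$ and $\delta'=c_1\alpha^2/8$. By Dini's theorem, there is $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\int\chi(\theta,\tau)\varphi_1(\tau)\,\mathrm d\tau>1-\delta'$ on $\mathcal K$. This inequality persists on a neighborhood of $\mathcal K$. Let $0\le\psi\le1$ be smooth, supported in that neighborhood and equal to one on $\mathcal K$. Define

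$$
W(x)=\psi(\theta)\int\chi(\theta,\tau)\varphi_1(\tau)\exp(\mathrm i\,\tau\cdot\eta)\,\mathrm d\tau .
$$

Then $|W-\psi\exp(-|\eta|^2/2)|\le\delta'$, so $\operatorname{Re}W\ge c_1\mathbf 1_E-\delta'$. Moreover,

$$
\mathcal UW=(2\pi\sigma)^{N_d/2}\,\psi\chi\varphi_1\exp(-\mathrm i\,\tau\cdot F/\sigma),
$$

so Lemma 3.1 gives $\|W\|_{S_\infty}\lesssim\sigma^{(N_d+\kappa_A)/2}$. Together with (3), this yields

$$
\frac{c_1\alpha^2}{8}\le\operatorname{Re}\int_XW\widehat\pi\le\|W\|_{S_\infty}\|\mathbf 1_X\widehat\pi\|_{S_1}\lesssim r\,\sigma^{(\kappa_A+\iota_A)/2}. \qquad ∎
$$

For the cut $(e,d)\,|\,m$, the equality $\kappa_A=\iota_A$ says that, at generic points, the row space of $\partial_mF$ is locally independent of $e$. So the design variable adds a power of $1/\sigma$ exactly when it changes which parameter directions are observed.

### 4.2 Nondegenerate batches of experiments

For the rest of Section 4, the cut is $(e,d)\,|\,m$ and we drop the subscript $A$. We consider $N$ experiments, each with $k$ design variables and $\ell$ observations:

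$$
F(e,m)=\bigl(f_i(e_i,m)\bigr)_{i=1}^N,\qquad e_i\in\mathbb R^k,\quad f_i(e_i,m)\in\mathbb R^\ell .
$$

Thus $N_e=Nk$ and $N_d=N\ell$. Every model has this form with $N=1$.

We call the model *nondegenerate* if the map $m\mapsto(f_i,\partial_{e_i}f_i)_{i=1}^N$ has surjective derivative at some point $(e,m)$. This then holds on an open set of full measure. There the rows of $H_A$ are independent whenever each block $\tau_i\in\mathbb R^\ell$ is nonzero. Hence

$$
\iota=N_d,\qquad\kappa=N_e+N_d. \tag{4}
$$

For $k=\ell=1$ and $f_i=f$, it suffices that, for some $m$, the sensitivities $e\mapsto\partial_{m_j}f(e,m)$ span at least $2N$ dimensions. Indeed, $2N$ independent analytic functions have nonzero Wronskian somewhere, and near that point Hermite interpolation at $N$ double nodes is uniquely solvable.

**Lemma 4.4.** *If $\widehat\pi$ is a surrogate of rank $r$ and $0\le h\in L^2$, then $\int\sqrt{\widehat\pi}\,h\le r^{1/4}\|h\|_{S_4}$.*

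*Proof.* Write $\widehat\pi=|G|^2$ and set $\widetilde h=hG/|G|$, with $\widetilde h=0$ where $G=0$. Hölder's inequality for Schatten norms gives

$$
\int|G|\,h=\langle G,\widetilde h\rangle\le\|G\|_{S_{4/3}}\|\widetilde h\|_{S_4}\le r^{1/4}\|\widetilde h\|_{S_4}.
$$

The kernel of $\widetilde h^*\widetilde h$ is pointwise bounded in Frobenius norm by that of $h^*h$. Hence $\|\widetilde h\|_{S_4}\le\|h\|_{S_4}$. ∎

**Proposition 4.5.** *For a nondegenerate model, $r(\sigma)\gtrsim\beta(\sigma)^{-N}$, where*

$$
\beta(\sigma)=\sigma^\ell\int_0^1\min(1,\sigma/t)^\ell\,t^{k-1}\,\mathrm dt\asymp
\begin{cases}
\sigma^{k+\ell},&k<\ell,\\
\sigma^{2\ell}|\log\sigma|,&k=\ell,\\
\sigma^{2\ell},&k>\ell.
\end{cases}
$$

*Proof.* Let $D=D_e\times D_m$ be a small box around a point $\theta_0$ of surjectivity. Put $h_D=\mathbf 1_D\,\varphi_\sigma(d-F)^{1/2}$. Integrating out the data gives

$$
\|h_D\|_{S_4}^4=\int_{D_e^2\times D_m^2}\exp\Bigl(-\frac{|F(e,m)-F(e,m')|^2+|F(e',m)-F(e',m')|^2}{8\sigma^2}\Bigr). \tag{5}
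$$

Fix $e,e'$ with all $t_i=|e_i'-e_i|>0$. Set $v_i=(e_i'-e_i)/t_i$ and

$$
\Lambda(m)=\Bigl(f_i(e_i,m),\ \frac{f_i(e_i',m)-f_i(e_i,m)}{t_i}\Bigr)_{i=1}^N\in\mathbb R^{2N\ell}.
$$

Let $L_v$ be the $m$-derivative of $(f_i,\partial_{v_i}f_i)_i$ at $\theta_0$. By nondegeneracy, its $2N\ell$ singular values are at least some $2c>0$, uniformly in the unit vectors $v_i$. If $D$ is small, then $\|\partial_m\Lambda-L_v\|\le c$ on $D_m$.

On each slice of $D_m$ parallel to the row space of $L_v$, the map $\Lambda$ is therefore injective, with Jacobian at least $c^{2N\ell}$ in absolute value. By Fubini's theorem, $\Lambda$ maps Lebesgue measure on $D_m$ to a bounded density of bounded support, uniformly in $e,e'$.

Fix $m'$ and write $\Lambda(m)-\Lambda(m')=(u_i,w_i)_i$. The numerator in (5) equals $\sum_i(|u_i|^2+|u_i+t_iw_i|^2)$. Integrating first in $w$ and then in $u$, we bound the integral over $m$ by $C\prod_i\sigma^\ell\min(1,\sigma/t_i)^\ell$. The remaining integrations give $\|h_D\|_{S_4}^4\lesssim\beta(\sigma)^N$.

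Finally, approximate $\sqrt p$ in $L^2$, to within $(1-\varepsilon^2)/2$, by a fixed finite linear combination of indicators of such boxes. The same combination of the $h_D$ approximates $g_\sigma$ equally well. Now (1) and Lemma 4.4 give $(1-\varepsilon^2)/2\lesssim(r\,\beta(\sigma)^N)^{1/4}$. ∎

### 4.3 Construction of signs from Besicovitch sets

We now take $\ell=1$. As a function of $e$, the kernel $\exp(-\mathrm i\tau f/\sigma)$ has local frequency $-\tau s/\sigma$, where $s=\nabla_ef$. As $\tau$ varies, this traces a line segment whose direction depends on $m$. An oscillating sign translates the segment, and translating the segments so that they overlap lowers the rank.

Call a bounded set $Z\subset\mathbb R^{k+1}$ an *$R$-Kakeya set* if for each $s\in[-R,R]^k$ there is $b(s)\in\mathbb R^k$ with

$$
(b(s)-ts,\,t)\in Z\qquad\text{for all }|t|\le R .
$$

We write $Z_\delta$ for its $\delta$-neighborhood in the maximum norm and $|Z_\delta|$ for the volume of that neighborhood.

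**Lemma 4.6** (after Keich [12]). *For each $R$ and small $\delta$ there is an $R$-Kakeya set with $|Z_\delta|\le C|\log\delta|^{-k}$ and $|b|\le C$, where $C$ depends only on $R$ and $k$.*

*Proof.* After a fixed affine change of variables, it suffices to treat $s\in[0,1]^k$ and $t\in[0,1]$. Let $M$ be the largest integer with $M2^M\le1/\delta$. For a scalar $s=\sum_{j\ge1}s_j2^{-j}$ with binary digits $s_j$, put $b(s)=\sum_{j\ge1}(j/M)s_j2^{-j}$. Then

$$
b(s)-ts=\sum_{j\ge1}(j/M-t)\,s_j2^{-j}.
$$

Let $J=\lfloor Mt\rfloor$. The sum of the first $J$ terms takes at most $2^J$ values, and the remainder lies in $[0,2^{1-J}/M]$. For fixed $t$, the $2\delta$-neighborhood of all values thus has length at most $2/M+4\delta2^M\le6/M$.

Apply $b$ in each coordinate and let $Z$ be the union of the resulting segments. Every slice of $Z_\delta$ at fixed $t$ lies in the $2\delta$-neighborhood of a slice of $Z$. Hence $|Z_\delta|\le(1+2\delta)(6/M)^k$. ∎

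**Proposition 4.7.** *Let $\ell=1$. There are constants $R$ and $C$ such that, for all small $\sigma$ and every $R$-Kakeya set $Z$,*

$$
r(\sigma)\le C\bigl(\sigma^{-k-1}|Z_{\sqrt\sigma}|\bigr)^N .
$$

*Proof.* Let $\mu$ be the probability measure with density $a^2$, and fix $\delta\in(0,1)$. For each $i$ we construct a sign $\omega_i(e_i,m)\in\{\pm1\}$ and a kernel $K_i(e_i,\tau_i,m)$ with

$$
|K_i|\le2,\qquad\operatorname{rank}K_i\le C\sigma^{-k-1}|Z_{\sqrt\sigma}|,\qquad\bigl\|\omega_i\exp(-\mathrm i\tau_if_i/\sigma)-K_i\bigr\|_{L^2(\mu)}\le3\delta. \tag{6}
$$

The signs do not depend on $d$, so $aK_1\cdots K_N$ is then within $3N2^{N-1}\delta$ of $\mathcal U(\omega_1\cdots\omega_Ng_\sigma)$. The amplitude $a$ has rank one across the cut, and rank is submultiplicative under pointwise products. For small $\delta$, the claim follows from Section 2.2.

*Step 1: the sign.* Drop the index $i$. Choose a compact box $D=\mathcal E_0\times[-R,R]\times\mathcal M_0$ with $\mu(D^c)\le\delta^2$ and $|\nabla_ef|\le R$ on $D$. Set $K=0$ outside $D$ and $\omega=1$ outside $\mathcal E_0\times\mathcal M_0$.

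Choose a Fejér mean $P$ of the square wave $\operatorname{sgn}\cos t$ with root mean square error at most $\delta$. It satisfies $|P|\le1$ and has no constant term:

$$
P(t)=\sum_{0<|j|\le J}c_j\exp(\mathrm ijt).
$$

Let $c\in(0,1)$ be a small constant. Divide $\mathcal E_0$ into $O(\sigma^{-k/2})$ boxes $Q$, and $\mathcal M_0$ into boxes $Q'$, all with sides at most $c\sqrt\sigma$. Divide $[-R,R]$ into intervals $I$ of length between $c\sigma/2$ and $c\sigma$. Denote the centers by $e_Q$, $m_{Q'}$ and $\tau_I$. On $Q\times Q'$ put

$$
s=\nabla_ef(e_Q,m_{Q'}),\qquad\phi=b(s)\cdot(e-e_Q)/\sigma,\qquad\omega=\operatorname{sgn}\cos(\phi+t_0),
$$

with $\operatorname{sgn}0=1$. Averaging over $t_0\in[0,2\pi]$ shows that some $t_0$ gives $\|\mathbf 1_D(\omega-P(\phi+t_0))\|_{L^2(\mu)}\le\delta$.

*Step 2: the low-rank kernel.* On $Q\times I\times Q'$, Taylor's formula gives

$$
j\phi-\frac{\tau f(e,m)}{\sigma}=\frac{(jb(s)-\tau_Is)\cdot(e-e_Q)-\tau_If(e_Q,m)}{\sigma}+O(c),
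$$

where the constant depends only on $f$ and $D$. Replace $jb(s)-\tau_Is$ by a nearest point $\xi$ of the lattice $c\sqrt\sigma\,\mathbb Z^k$. This changes the phase by $O(c^2)$.

Define $K$ on $D$ by using these simplified phases in each term of $P(\phi+t_0)\exp(-\mathrm i\tau f/\sigma)$. For small $c$ the uniform error is at most $\delta$. This gives the first and third properties in (6).

For fixed $m$, the $j$-th term of $K$ is a linear combination of the functions

$$
\mathbf 1_Q(e)\,\mathbf 1_I(\tau)\exp(\mathrm i\,\xi\cdot e/\sigma).
$$

It remains to count the pairs $(\xi,I)$ that occur. Since $j\neq0$,

$$
(jb(s)-\tau_Is,\ \tau_I)=j\,\bigl(b(s)-(\tau_I/j)s,\ \tau_I/j\bigr)\in jZ .
$$

The product of the lattice cell around $\xi$ with $I$ therefore lies in $jZ_{\sqrt\sigma}$. These products have disjoint interiors and volume at least $c^{k+1}\sigma^{k/2+1}/2$. So there are at most $C\sigma^{-k/2-1}|Z_{\sqrt\sigma}|$ pairs. Multiplying by the number of boxes $Q$ and summing over $j$ gives the rank bound in (6). ∎

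We can now state the main result of this section.

**Theorem 4.8.** *Consider a nondegenerate model, the cut $(e,d)\,|\,m$ and any $\varepsilon\in(0,1)$. The positive root has $r^+(\sigma)\asymp\sigma^{-N_e-N_d}$. The optimal rank satisfies the following.*

1. *If $k<\ell$, then $r(\sigma)\asymp\sigma^{-N_e-N_d}$.*
2. *If $k=\ell$, then $\sigma^{-N_e-N_d}|\log\sigma|^{-N}\lesssim r(\sigma)\lesssim\sigma^{-N_e-N_d}$.*
3. *If $k>\ell$, then $r(\sigma)\gtrsim\sigma^{-N_d-\max(N_d,\,N_e/2)}$.*
4. *If $\ell=1$, then $r(\sigma)\lesssim\sigma^{-N_e-N_d}|\log\sigma|^{-N_e}$.*

*In particular, for $k=\ell=1$,*

$$
r^+(\sigma)\asymp\sigma^{-2N},\qquad r(\sigma)\asymp\frac{\sigma^{-2N}}{|\log\sigma|^{N}} .
$$

*Proof.* The order of $r^+$ follows from Theorem 3.3 and (4). Proposition 4.5 and $r\le r^+$ give the first two statements. Proposition 4.5 and Theorem 4.3 give the third. Proposition 4.7 and Lemma 4.6 with $\delta=\sqrt\sigma$ give the fourth. ∎

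**Remark 4.9 (More design variables than observations).** Let $\ell=1$, and let a bounded set $E\subset\mathbb R^{k+1}$ contain a unit segment in every direction. Finitely many translates of a dilate of $E$ form an $R$-Kakeya set. By Proposition 4.7, a bound $r(\sigma)\ge\sigma^{-N_e-N_d+o(1)}$ for even one model would therefore imply that $E$ has full box dimension. For $k=2$ this conclusion is a theorem of Wang and Zahl [14]. Proofs in higher dimensions were announced in 2026; see the account in [15]. We do not know whether the implication can be reversed.

## 5 Ranks of tempered layers

We now show that preconditioning by the previous layers, as in [1, Section 4.3], removes the growth of the ranks.

Tempering the likelihood amounts to raising the noise level. Geometrically spaced temperatures thus give bridging densities $\pi_\sigma,\pi_{\gamma\sigma},\pi_{\gamma^2\sigma},\dots$ with a fixed $\gamma\in(0,1)$. Fix any ordering of the variables and use the uniform reference on $(0,1)^n$. Suppose that the layers built so far form the KR map $\widehat T_\sigma$ of a positive density $\widehat\pi_\sigma\approx\pi_\sigma$. The next layer must approximate the square root of

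$$
q_\sigma=(\pi_{\gamma\sigma}/\widehat\pi_\sigma)\circ\widehat T_\sigma .
$$

We use two facts from [16]. An increasing triangular map from the uniform measure to a given density is unique almost everywhere. If densities converge in $L^1$, their KR maps converge in measure.

**Lemma 5.1.** *There are Borel triangular maps $\Theta_\sigma$ on $\mathbb R^n$, each component of which is $C^1$ with positive derivative in its last variable, such that $(\Theta_\sigma)_\sharp\pi_{\gamma\sigma}$ converges in $L^1$ as $\sigma\to0$ for every fixed $\gamma>0$.*

*Proof.* Write $x=X(\theta)+\sigma J\eta$, where $X$ parametrizes the graph of $F$ and $J$ inserts $\eta$ into the data coordinates. Call an index $i$ *free* if the maximal rank of $DX_{1:i}$ exceeds that of $DX_{1:i-1}$, and *bound* otherwise. Subscripts $\mathrm f$ and $\mathrm b$ denote the two groups of coordinates.

All these ranks are maximal on an open set of full measure. There the free differentials form a basis, and each bound differential is a combination of earlier free ones. We can thus cover this set by countably many charts $O_j$, $j\ge1$, in which $y=X_{\mathrm f}(\theta)$ ranges over a box and $X_{\mathrm b}=u^j(y)$. Each component $u_i^j$ depends only on free coordinates preceding $i$. Extend it by zero as a function of those coordinates. Define

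$$
\Theta_{\sigma,i}(x)=
\begin{cases}
x_i,& i\text{ free},\\[2pt]
\sum_{j}2^{-j}\arctan\bigl((x_i-u_i^j(x_{\mathrm f}))/\sigma\bigr),& i\text{ bound}.
\end{cases}
$$

We show that the image of any $h\in L^1$ under $(\theta,\eta)\mapsto\Theta_\sigma(X(\theta)+\sigma J\eta)$ converges in $L^1$. The choice $h=p(\theta)\varphi_\gamma(\eta)$ then proves the lemma. Pushforward is an $L^1$ contraction, so we may assume that $h$ has compact support in one $O_j\times\mathbb R^{N_d}$.

We use the following consequence of the change-of-variables formula and Scheffé's lemma. If injective maps converge in $C^1_{\rm loc}$ to a diffeomorphism onto its image, then the images of a fixed integrable function converge in $L^1$.

Factor our map through $y=x_{\mathrm f}$ and $z=(x_{\mathrm b}-u^j(y))/\sigma$. The first factor, $(\theta,\eta)\mapsto(y,z)$, converges in $C^1_{\rm loc}$ to

$$
(\theta,\eta)\mapsto\bigl(X_{\mathrm f}(\theta),\ (J\eta)_{\mathrm b}-Du^j\,(J\eta)_{\mathrm f}\bigr).
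$$

The second entry is linear in $\eta$ and has $N_d$ components. It vanishes only if $J\eta$ is tangent to the graph, that is, only if $\eta=0$. The limit is therefore a diffeomorphism.

The second factor fixes $y$ and sends $z_i$ to

$$
\sum_{j'}2^{-j'}\arctan\bigl(z_i+(u_i^j(y)-u_i^{j'}(y))/\sigma\bigr).
$$

For fixed $y$, this converges in $C^1_{\rm loc}$ to a constant plus $w\arctan z_i$, with $w\ge2^{-j}$. Apply the convergence statement to the first factor, and then to the second for each $y$, using dominated convergence in $y$. ∎

**Theorem 5.2.** *There is a bounded probability density $q$ on $(0,1)^n$ such that $q_\sigma\to q$ in $L^1$ whenever $\sigma\to0$ and the Hellinger distance between $\widehat\pi_\sigma$ and $\pi_\sigma$ tends to zero.*

*Consequently, for each $\varepsilon$ there are $\sigma_0,\varepsilon'>0$ and a single polynomial FTT $\widehat g$ such that $\|\sqrt{q_\sigma}-\widehat g\|_{L^2}\le\varepsilon$ whenever $\sigma\le\sigma_0$ and this Hellinger distance is at most $\varepsilon'$.*

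*Proof.* By Lemma 5.1 and the hypothesis, $\mu_\sigma=(\Theta_\sigma)_\sharp\widehat\pi_\sigma$ and $\nu_\sigma=(\Theta_\sigma)_\sharp\pi_{\gamma\sigma}$ converge in $L^1$ to densities $\mu$ and $\nu$. These limits do not depend on the choice of $\widehat\pi_\sigma$. Since $\pi_{\gamma\sigma}\le\gamma^{-N_d}\pi_\sigma$, we have $\nu=h\mu$ with $0\le h\le\gamma^{-N_d}$.

The map $T_\sigma=\Theta_\sigma\circ\widehat T_\sigma$ is the KR map of $\mu_\sigma$. It therefore converges in measure to the KR map $T$ of $\mu$. As $\Theta_\sigma$ is injective, $q_\sigma=(\nu_\sigma/\mu_\sigma)\circ T_\sigma$, and so

$$
\|q_\sigma-h\circ T_\sigma\|_{L^1}=\|\nu_\sigma-h\mu_\sigma\|_{L^1}\to0 .
$$

For every bounded continuous $h'$,

$$
\limsup_{\sigma\to0}\|h\circ T_\sigma-h\circ T\|_{L^1}\le2\|h-h'\|_{L^1(\mu)},
$$

and the right side can be made arbitrarily small. Hence $q_\sigma\to q:=h\circ T$ in $L^1$, and $\sqrt{q_\sigma}\to\sqrt q$ in $L^2$. Take for $\widehat g$ any polynomial within $\varepsilon/2$ of $\sqrt q$. ∎

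**Remark 5.3 (Number of layers).** Reaching the noise level $\sigma$ takes $O(|\log\sigma|)$ steps. With exact preconditioning, each step can be approximated with bounded ranks and basis sizes. Since $\varepsilon'$ may be smaller than $\varepsilon$, the theorem cannot simply be iterated for computed layers.

## 6 Examples

### 6.1 One sensor for Poisson's equation

The example in [1, Section 4.3] observes, at a point $e\in(0,2\pi)$, the solution of

$$
-u''=m_1\sin(4x/3)+m_2\cos(2x)
$$

with fixed Dirichlet data. Thus $F=F_0(e)+F_1(e)m_1+F_2(e)m_2$. The analytic functions $F_1,F_2$ are linearly independent, because their second derivatives are. The model is therefore nondegenerate with $N=k=\ell=1$.

For a nondegenerate Gaussian prior, the exponential of the largest EIG has order $\sigma^{-1}$. In the ordering $(e,d,m_1,m_2)$, the two outer cuts have $\kappa_A=\iota_A=1$. Theorems 3.3, 4.3 and 4.8 give these orders:

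| | first rank | second rank | third rank |
|---|---|---|---|
| Linearized model | $\sigma^{-1}$ | $\sigma^{-1}$ | $\sigma^{-1}$ |
| Positive square root | $\sigma^{-1}$ | $\sigma^{-2}$ | $\sigma^{-1}$ |
| Best surrogate | $\sigma^{-1}$ | $\sigma^{-2}/\log(1/\sigma)$ | $\sigma^{-1}$ |

One real FTT attains all entries of the last row. Indeed, $b$ is bounded, so the function $P(\phi+t_0)\exp(-\mathrm i\tau f/\sigma)$ in Proposition 4.7 has gradient $O(1/\sigma)$ on each cell. It is therefore uniformly close to a step function with $O(1/\sigma)$ steps per variable. The amplitude $a$ is close in $L^2$ to a fixed function of finite ranks. Hence the same signs give ranks $O(1/\sigma)$ across the outer cuts.

### 6.2 Ordering the variables of a batch

Consider $N$ experiments $d_i=f(e_i,m)+\sigma\eta_i$ with scalar $e_i$ and $d_i$. Assume that $\partial_ef\not\equiv0$ and that $\pi_e$ is a product density. Nondegeneracy is not needed here.

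The ordering in [1] is $(e_1,\dots,e_N,d_1,\dots,d_N,m)$. At the cut after $e_N$, the matrix $H_A$ has $N$ rows and contains the block $\operatorname{diag}(\partial_ef(e_i,m))$. Hence $\kappa_A=\iota_A=N$. By Theorem 4.3, every single-layer surrogate has rank at least of order $\sigma^{-N}$, even with only one unknown parameter.

Now interleave the variables as $(e_1,d_1,\dots,e_N,d_N,m)$. The phase is $\sum_i\tau_if(e_i,m)$. At any cut of this ordering, the nonzero columns of $H_A$ belong to $m$ and to at most one $\tau_i$. By Theorem 3.3, all ranks are $O(\sigma^{-N_m-1})$, with an exponent independent of $N$.

The exact KR maps of the two orderings have the same components. This is because $e_i$ is independent of $(e_{1:i-1},d_{1:i-1})$, and the law of $d_i$ given $(e_{1:N},d_{1:i-1})$ does not involve $e_{i+1:N}$. Interleaving thus keeps the conditional distributions needed to evaluate the design criteria, and it lowers the largest rank exponent whenever $N>N_m+1$.
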